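# A Posterior Sampling Approach for Recommendations under Hidden and Arbitrary Adherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that advises human decision-makers (HDMs) serves people who follow advice at different rates, and it often cannot see whether its advice was taken. We show that the best recommendations can still be learned. Each of $K$ episodes brings a new HDM with a hidden adherence level and hidden rewards. These are arbitrary, except that adherence is bounded away from zero. The dynamics and the baseline law are unknown. For every $\delta>0$, we obtain regret $K^{1/2+\delta}$ against the best history-dependent strategy, up to a factor polynomial in the size of the problem. The exponent $1/2$ cannot be lowered. The algorithm explores by occasionally withholding one recommendation. Without this option, we prove that no polynomial bound with an exponent of $K$ below one is possible.

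## I. Introduction

In medicine, retail, and transportation, an algorithm often proposes an action while a human decision-maker (HDM) has the last word. Advice is frequently ignored [1], [2], and the willingness to follow it differs between people [3]. Compliance may also be invisible: a clinic sees how a patient's condition evolves, but not which doses were taken.

Grand-Clément and Pauphilet [4] modeled partial adherence by a Markov decision process (MDP) in which the HDM follows advice with probability $\theta$ and otherwise uses a baseline law. Their treatment of random adherence requires independence across time and leaves the persistent case open [4, Table 1]. Faros, Dave, and Malikopoulos [5] proposed a Q-learning algorithm for unknown $\theta$ and unknown dynamics. They estimate a single stationary $\theta$ by counting acts of compliance, and they assume a known deterministic baseline so that those acts can be recognized. They leave unknown and mixed baselines for future work. Chen et al. [6] proved sample complexity bounds for one fixed adherence function and allowed the algorithm to withhold advice.

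When adherence is hidden and varies between HDMs, the algorithm no longer faces a single MDP. Two general theories then apply. *(1) Latent MDPs:* Each episode draws a hidden context. The sample complexity is exponential in the number of contexts [7], [8], and here there is a continuum of them. Polynomial bounds are known under further conditions, such as contexts that are separated or revealed [7], [9], [10]. *(2) Adversarial transitions:* The dynamics may change arbitrarily between episodes. The minimax regret is then exponential in the horizon [11]. Better bounds require a small total change [12] or changes confined to a few steps [13]. A change of adherence affects every step of every episode, so these results give no polynomial guarantee for our problem.

In this paper, we give such a guarantee. Suppose that there are $N$ possible transitions and that all adherence levels lie in $[\vartheta,1]$. For every $\delta\in(0,1)$, we obtain regret
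$$N^{O(1/\delta)}\,\vartheta^{-O(1)}\,K^{1/2+\delta}$$
without any statistical assumption on the sequence of HDMs. The result bounds the number of episodes needed; we do not claim computational efficiency.

Our contributions are (1) a low-rank upper bound on the value of all strategies, whose accuracy can be tested by withholding one recommendation (Lemma 4), (2) the regret bound above (Theorem 1), and (3) a proof that no polynomial bound holds if advice cannot be withheld (Theorem 2).

We use the information-theoretic analysis of posterior sampling [14], its transfer to adversarial problems through the minimax theorem [15], and the idea of learning the dynamics together with the comparator [16]. Interventions were used to compare latent models in [8], where their number grows with the number of contexts.

Section II states the problem and reduces it to a Bayesian one. Section III gives the algorithm and its analysis. Section IV constructs the hard example, and Section V concludes.

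## II. Modeling Framework

### A. Problem Formulation

Let $\mathcal X$ be a set of $S\ge2$ states and $\mathcal U$ a set of $A\ge2$ recommendations. An episode starts at a fixed state and lasts $H$ steps. A *node* $z=(h,x,u)$ consists of a step, a state, and a recommendation. An *edge* $e=(z,y)$ adds a next state, and we write $e\in z$. There are $N=HAS^2$ edges. For a quantity $v$ indexed by edges, put $v_z=(v_e)_{e\in z}$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $O(\cdot)$ hides absolute constants.

The dynamics consist of two probability vectors at each node. The next state has law $P_z$ if the HDM follows the recommendation. It has law $b_z$, which does not depend on $u$, if the HDM uses the baseline. An HDM with *adherence level* $\theta$ complies independently at each step with probability $\theta$. The transition probabilities are therefore
$$p_e(\theta)=b_e+\theta\Delta_e,\qquad \Delta_e=P_e-b_e. \tag{1}$$
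The HDM also has a reward function $r$ from edges to $[0,1/H]$.

A *strategy* $g$ maps each sequence of states seen so far in the episode to a recommendation. It can thus infer the adherence of the current HDM and adapt to it. Its value is $J(g;\theta,r)=\mathbb E^g[\sum_h r(e_h)]\in[0,1]$.

An *instance* consists of $(b,P)$ and a sequence $(\theta_k,r_k)_{k\le K}$, with $K\ge2$, fixed in advance. All of these are unknown. In episode $k$, the algorithm chooses a strategy $G_k$. It observes only the states and a final bit with conditional mean $\sum_h r_k(e_h)$. Any total reward in $[0,1]$ can be converted to such a bit by random rounding.

**Problem 1.** Find an algorithm that, on every instance, has small regret
$$\mathrm{Reg}_K=\max_g\sum_{k=1}^KJ(g;\theta_k,r_k)-\mathbb E\sum_{k=1}^KJ(G_k;\theta_k,r_k).$$

**Remark 1.** The episodic version of [5] is the case in which $b_z$ is the transition law of a deterministic baseline action and all HDMs are identical. Mixed baselines are included in (1). For rewards that depend on the implemented action, take $r_k(e)$ to be their conditional mean given $e$. Discounting can be absorbed in $r$, and an adherence probability $\theta\phi(x,u)$ with unknown $\phi\in[0,1]$ can be absorbed in $P$.

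We make two assumptions.

**Assumption 1.** There is a known element $\varnothing\in\mathcal U$, called *silence*, such that $P_z=b_z$ whenever $u=\varnothing$.

This holds if the algorithm may withhold advice, as in [6]. It also holds if the baseline law is known, as in [5], since the algorithm can then recommend the baseline action.

**Assumption 2.** All adherence levels lie in $[\vartheta,1]$ for a known $\vartheta>0$.

Even under these assumptions, adherence levels are not identifiable in general. Replacing $(\theta,\Delta)$ by $(c\theta,\Delta/c)$ leaves (1) unchanged.

### B. Preliminary Results

A *population* $M$ consists of dynamics $(b,P)$ and a finitely supported law of $(\theta,r)$ satisfying both assumptions. Let $\mu$ be the law of $\theta$, and let $r(\theta,e)$ be the conditional mean of $r(e)$ given $\theta$. We write $J_M(g)$ for the average value of $g$ and $\mathbb P_M^g$ for the law of the observation.

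For $1\le j\le H$, let $g^j$ be the strategy that is silent at step $j$ and agrees with $g$ at all other steps. Put $g^0=g$. With $\mathsf d^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, define
$$\eta^2(M,\bar M;g)=\sum_{j=0}^H\mathsf d^2\big(\mathbb P_M^{g^j},\mathbb P_{\bar M}^{g^j}\big).$$
We use Pinsker's inequality, the bound $\mathsf d^2\le\mathrm{KL}$, and the fact that taking marginals does not increase $\mathsf d^2$.

**Lemma 1.** *There are a finite set $\mathcal I$ of instances and a label $Z$ on $\mathcal I$ taking at most $\exp(\Lambda)$ values, where $\Lambda=O(NH\ln(NK))$, such that:*

1. *$Z$ determines $(b,P)$ and a strategy $g_Z$ whose total value is within $1$ of the maximum.*
2. *If every prior on $\mathcal I$ admits an algorithm with expected regret at most $B$, then one algorithm has regret at most $B+O(1)$ on every instance.*

*Proof.* Let $\mathcal I$ contain the instances in which all $b_e$, $P_e$, $\theta_k$, and $Hr_k(e)$ are multiples of $1/(K^2HS)$. Every instance can be rounded to one in $\mathcal I$, rounding each $\theta_k$ up and preserving Assumption 1. This changes each value by $O(K^{-2})$, and the law of the whole interaction by $O(K^{-1})$ in total variation. Hence it changes the regret by $O(1)$. There are finitely many deterministic algorithms, so the minimax theorem for finite games gives part 2.

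Let $B_i(\theta)=\binom Hi\theta^i(1-\theta)^{H-i}$. Let $a_i(g,e)\in[0,1]$ be the probability that $g$ traverses $e$ when the HDM complies at a uniformly random set of $i$ steps. It does not depend on $\theta$, and
$$\sum_kJ(g;\theta_k,r_k)=\sum_{e}\sum_{i=0}^Ha_i(g,e)\zeta_{e,i},\qquad \zeta_{e,i}=\sum_kr_k(e)B_i(\theta_k)\in[0,K].$$
Let $Z$ record $(b,P)$ and the numbers $\zeta_{e,i}$ rounded down to multiples of $1/(N(H+1))$. Take $g_Z$ to maximize the rounded objective. The rounding error is at most $1$ for every $g$, and the number of labels is as claimed. ∎

## III. Posterior Sampling Approach

Fix a prior on $\mathcal I$. At the start of episode $k$, let $w$ be the posterior law of $Z$. For each label $i$ in its support, let $M_i$ be the population formed by the dynamics of $i$ and the conditional law of $(\theta_k,r_k)$ given the past and $Z=i$. Put
$$\hat J(g)=\sum_iw_iJ_{M_i}(g),\qquad D_i=J_{M_i}(g_i)-\hat J(g_i).$$
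Thus $D_i$ measures how much better $g_i$ is under its own label than under the current belief.

**Algorithm 1** (Posterior sampling with one silent step). Set $\beta=1/(2\sqrt K)$. In each episode:

1. Choose $s\in[0,1]$ to maximize $s\cdot w\{i:D_i\ge s\}$. Let $w'$ be $w$ conditioned on $D_i\ge s$. If the maximum is zero, put $w'=w$.
2. With probability $1-\beta$, draw $i\sim w$ and use $g_i$.
3. Otherwise, draw $i\sim w'$, draw $j$ uniformly from $\{0,\dots,H\}$, and use $g_i^j$.
4. Update the posterior.

Lemma 1 converts a bound for this algorithm into a guarantee that needs no prior.

### A. Proof of the regret bound

We compare all populations with one *reference* population $\bar M$, whose quantities carry bars. Silence at a suitable edge, called an anchor, forces a population that resembles $\bar M$ to use a single scale for $\Delta$ at all later steps. Before the first anchor, the scale can vary, but the likelihood of $\theta$ is nearly a monomial. In both cases, a small amount of memory describes the past.

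Fix $\xi\in(0,1/2]$ and set
$$\gamma=c\,\xi\vartheta^3/H^2,$$
where $c>0$ is a sufficiently small absolute constant.

**Definition 1.** An edge is *neutral* if $|\bar\Delta_e|\le\gamma\bar b_e$. It is *forced* if it is not neutral and $\bar b_e\le\gamma\bar\Delta_e$. Every other edge is an *anchor*.

A *path* $\tau=(e_1,\dots,e_l)$ is a sequence of consecutive edges from the start of an episode. If it has no anchor, its *memory* $\sigma(\tau)$ is its number $n$ of forced edges. Otherwise, its memory is $(n,a)$, where $a$ is its first anchor and $n$ counts the forced edges before $a$. We write $n(\tau)=n$ in both cases, and $\sigma_h$ for the memory before step $h$.

Put $\rho_e=\Delta_e/b_e$, with $\rho_e=0$ if $b_e=0$. Every anchor satisfies
$$\bar b_a>0,\qquad |\bar\rho_a|>\gamma,\qquad \bar\rho_a<1/\gamma. \tag{2}$$

For a population $M$, let $\mu_n$ be the probability law proportional to $\theta^n\mu(\theta)$, and let $m_n$ be its mean. Define $p_{\sigma,e}(\theta)=p_e(\theta)m_n/\theta$ if $\sigma=n$ and $e$ is forced, and $p_{\sigma,e}(\theta)=p_e(\theta)$ otherwise. Since $\mu_{n+1}(\theta)=\mu_n(\theta)\theta/m_n$,
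$$\mu(\theta)\prod_hp_{e_h}(\theta)=\mu_{n(\tau)}(\theta)\prod_hp_{\sigma_h,e_h}(\theta). \tag{3}$$

**Definition 2.** Let $\Pi_z(t)$ be a probability vector nearest to $\bar b_z+t\bar\Delta_z$ in $\ell_1$. For an anchor $a$, put $c_a=\rho_a/\bar\rho_a$, and let $t_a(\theta)$ be a point of $\gamma\mathbb Z\cap[0,2/\vartheta]$ nearest to $c_a\theta$. The *surrogate weights* are
$$q_{\sigma,e}(\theta)=\begin{cases}\bar b_e,&\sigma=n,\ e\text{ neutral},\\ \bar m_n\bar\Delta_e,&\sigma=n,\ e\text{ forced},\\ p_e(\theta),&\sigma=n,\ e\text{ an anchor},\\ \Pi_e(t_a(\theta)),&\sigma=(n,a).\end{cases}$$
A pair $(\sigma,z)$ is *good* if $\|p_{\sigma,z}(\theta)-q_{\sigma,z}(\theta)\|\le\xi/H$ for all $\theta\in[\vartheta,1]$.

Goodness concerns hidden parameters. We next give a condition on observable probabilities that implies it. Let $M(\tau)=\sum_\theta\mu(\theta)\prod_hp_{e_h}(\theta)$. Let $M^j(\tau)$ be the same sum with the factor at step $j$, if there is one, replaced by $b_{e_j}$.

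**Definition 3.** Let $\tau$ have length $l<H$, and let $z$ be a node that can follow it. The pair $(\tau,z)$ is *matched* if $\bar M(\tau)>0$ and, for $j=0,\dots,l+1$,
$$\sum_{e\in z}\big|M^j(\tau e)-\bar M^j(\tau e)\big|\le\gamma^4\big(\bar M(\tau)+\bar M^j(\tau)\big). \tag{4}$$

**Lemma 2.** *If $(\tau,z)$ is matched, then $(\sigma(\tau),z)$ is good. If, in addition, $\tau$ has no anchor, then $\prod_hp_{\sigma_h,e_h}(\theta)$ varies by a factor of at most $2$ over $\theta\in[\vartheta,1]$.*

*Proof.* Since $\sum_{e\in z}M^j(\tau e)=M^j(\tau)$, the right side of (4) also bounds $|M^j(\tau)-\bar M^j(\tau)|$. In particular, $M(\tau)=(1+O(\gamma^4))\bar M(\tau)>0$.

For $0\le j\le l$, let $\nu_j\in[\vartheta,1]$ be the mean of $\theta$ under the weights $\mu(\theta)\prod_{h\ne j}p_{e_h}(\theta)$. Because (1) is affine,
$$M^j(\tau e)=M^j(\tau)p_e(\nu_j),\qquad M^{l+1}(\tau e)=M(\tau)b_e, \tag{5}$$
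and, for $1\le j\le l$,
$$M^j(\tau)/M(\tau)=b_{e_j}/p_{e_j}(\nu_j). \tag{6}$$
The same identities hold for $\bar M$.

For probability vectors $v,\bar v$ and $\bar\alpha>0$, the inequality $\|\alpha v-\bar\alpha\bar v\|\le\varepsilon\bar\alpha$ implies $\|v-\bar v\|\le2\varepsilon$. Thus (4) and (5), with $j=l+1$ and $j=0$, give
$$\|b_z-\bar b_z\|=O(\gamma^4),\qquad\|\nu_0\Delta_z-\bar\nu_0\bar\Delta_z\|=O(\gamma^4). \tag{7}$$

*Case 1: $\tau$ has first anchor $a=e_j$.* By (2) and (6), $\bar M(\tau)/\bar M^j(\tau)=1+\bar\nu_j\bar\rho_a\le2/\gamma$. The right side of (4) is therefore at most $3\gamma^3\bar M^j(\tau)$. It follows that $M^j(\tau)=(1+O(\gamma^3))\bar M^j(\tau)$, so $b_a>0$. Using (5) and (7), it also follows that
$$\|\nu_j\Delta_z-\bar\nu_j\bar\Delta_z\|=O(\gamma^3).$$

Now (6) gives $1+\nu_j\rho_a=(1+O(\gamma^3))(1+\bar\nu_j\bar\rho_a)$. Hence $|\nu_j\rho_a-\bar\nu_j\bar\rho_a|=O(\gamma^2)$, and division by $|\bar\rho_a|>\gamma$ yields
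$$|\nu_jc_a-\bar\nu_j|=O(\gamma).$$
Consequently, $c_a\in[0,2/\vartheta]$ and $\|\Delta_z-c_a\bar\Delta_z\|=O(\gamma/\vartheta)$.

The probability vector $p_z(\theta)$ is thus within $O(\gamma/\vartheta)$ of $\bar b_z+t_a(\theta)\bar\Delta_z$. So is the nearest probability vector $\Pi_z(t_a(\theta))$. The pair is therefore good for small $c$.

*Case 2: $\tau$ has no anchor.* Put $n=n(\tau)$ and consider an edge $e=e_j$ of $\tau$. For the reference, the ratio (6) is $1+O(\gamma)$ if $e$ is neutral and at most $\gamma/\vartheta$ if $e$ is forced. By (4), the ratio for $M$ differs from it by $O(\gamma^4)$.

For neutral $e$, this gives $|\Delta_e|=O(\gamma/\vartheta)b_e$. For forced $e$, it gives $\Delta_e>0$ and $b_e=O(\gamma/\vartheta)\Delta_e$. In both cases, $p_{\sigma_j,e}(\theta)$ is a positive constant times $1+O(\gamma/\vartheta^2)$. This proves the second assertion.

By (3), it also gives $|\nu_0-m_n|=O(H\gamma/\vartheta^2)$, and the same argument applies to the reference. Hence (7) implies
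$$\|m_n\Delta_z-\bar m_n\bar\Delta_z\|=O(H\gamma/\vartheta^2).$$

For $e\in z$, write $\varepsilon_e=|m_n\Delta_e-\bar m_n\bar\Delta_e|$. Then
$$|p_{n,e}(\theta)-q_{n,e}(\theta)|\le\begin{cases}|b_e-\bar b_e|+(\varepsilon_e+\gamma\bar b_e)/\vartheta,&e\text{ neutral},\\ \varepsilon_e+(|b_e-\bar b_e|+\gamma\bar\Delta_e)/\vartheta,&e\text{ forced},\end{cases}$$
and the difference is zero for anchors. The sum over $e\in z$ is $O(H\gamma/\vartheta^3)$, which is at most $\xi/H$ for small $c$. ∎

A *path of $g$* is a path of length less than $H$ whose recommendations are those of $g$. Let $z_g(\tau)$ be its next node. We call such a path matched if $(\tau,z_g(\tau))$ is matched.

**Lemma 3.** *The sum of $M(\tau)$ over the unmatched paths of $g$ is at most $14H\gamma^{-8}\eta^2(M,\bar M;g)$.*

*Proof.* Put $\lambda=\gamma^4$ and
$$h_j(\tau)=\sum_{e\in z_g(\tau)}\Big(\sqrt{M^j(\tau e)}-\sqrt{\bar M^j(\tau e)}\Big)^2.$$
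Suppose that (4) fails for some $j$, and let $v$ be its left side. Then $M^j(\tau)+\bar M^j(\tau)\le2\bar M^j(\tau)+v\le3v/\lambda$. Cauchy–Schwarz gives $v^2\le6h_j(\tau)v/\lambda$, so $h_j(\tau)\ge\lambda^2\bar M(\tau)/6$.

We always have $M(\tau)\le2\bar M(\tau)+2h_0(\tau)$. Thus every unmatched path, including one with $\bar M(\tau)=0$, satisfies
$$M(\tau)\le14\lambda^{-2}\sum_jh_j(\tau).$$

By Assumption 1, the numbers $M^j(\tau e)$ over paths of a fixed length form a marginal of $\mathbb P_M^{g^j}$. The corresponding $h_j(\tau)$ therefore sum to at most $\mathsf d^2(\mathbb P_M^{g^j},\mathbb P_{\bar M}^{g^j})$. Summing over $j$ and the $H$ lengths proves the claim. ∎

We say that $\Phi(M,g)$ has *rank at most $R$* if it is a sum of at most $R$ products of a function of $M$ and a function of $g$.

**Lemma 4.** *For every reference $\bar M$ and integer $L\ge1$, there is a function $\Phi$ of rank at most $R=4N^{3L}/(\vartheta\gamma)$ such that, for all $M$ and $g$,*
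$$0\le\Phi(M,g)-J_M(g)\le O\big(H^4\vartheta^{-1}\gamma^{-8}\eta^2(M,\bar M;g)+H^3\xi^L\big). \tag{8}$$

*Proof.* For $e\in z$, put $v_{\sigma,e}=p_{\sigma,e}-q_{\sigma,e}$ if $(\sigma,z)$ is good, and $v_{\sigma,e}=0$ otherwise. Define
$$f(\theta,\sigma,z)=\sum_{e\in z}p_e(\theta)r(\theta,e)+\mathbb 1[(\sigma,z)\text{ is not good}]\in[0,2]$$
and, summing over the paths of $g$,
$$\Psi(M,g)=\sum_{\tau,\theta}\mu_{n(\tau)}(\theta)\,f(\theta,\sigma(\tau),z_g(\tau))\prod_h(q+v)_{\sigma_h,e_h}(\theta). \tag{9}$$
All terms are nonnegative. We compare $\Psi$ with $J_M$ and then truncate the product.

*Step 1: a bound on total weight.* Fix $\theta$ and give the edges the weights $q+|v|/\xi$. At memory $(n,a)$, the weights at a node sum to at most $1+1/H$.

At memory $n$, a non-anchor edge has $q_{n,e}\le\bar p_e(\bar m_n)+\gamma\bar b_e$. The non-anchor weights therefore sum to at most $1+\gamma+1/H\le1+2/H$. The anchor weights sum to at most $1$, since $v$ vanishes on them.

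Group the continuations of any path under $g$ by their length and by the step, if any, at which the first anchor enters the memory. Each group has total product weight at most $(1+2/H)^H$. Hence
$$\sum_{\text{continuations}}\ \prod(q+|v|/\xi)=O(H^2). \tag{10}$$

*Step 2: $\Psi\ge J_M$.* Call a path *clean* if all its steps are taken from good pairs. By (3), the weight multiplying $f$ for a clean path is the true joint probability of $(\theta,\tau)$.

The clean paths therefore contribute the expected reward up to and including the first step from a pair that is not good, plus the probability that such a step occurs. The remaining reward is at most $1$, so $\Psi(M,g)\ge J_M(g)$.

*Step 3: an upper bound on $\Psi$.* Consider paths all of whose initial segments, including the path itself, are matched. By Lemma 2, they are clean and their indicator in $f$ vanishes. They contribute at most $J_M(g)$.

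Every other path equals or extends a shortest unmatched initial segment $\tau_0$, which is clean. We claim that the paths associated with $\tau_0$ contribute $O(H^3/\vartheta)M(\tau_0)$.

If $\tau_0$ has an anchor, then $n(\tau)$ does not change along its continuations, and the claim follows from (10).

Otherwise, put $n=n(\tau_0)$ and let $\varphi(\theta)=\prod_hp_{\sigma_h,e_h}(\theta)$ along $\tau_0$. By (10), the contribution is at most
$$O(H^2)\sum_{n'=n}^{H-1}\sum_\theta\mu_{n'}(\theta)\varphi(\theta).$$
There is a nonincreasing function $\psi$ with $(\vartheta/2)\psi\le\varphi\le\psi$ on $[\vartheta,1]$. This is immediate if $\tau_0$ is empty. If it is not, Lemma 2 shows that the product of all factors except the last varies by a factor of at most $2$. The last factor is the nonincreasing function $b_e/\theta+\Delta_e$ times a number in $[\vartheta,1]$.

For $n'\ge n$, the ratio $\mu_{n'}/\mu_n$ is nondecreasing, so $\mu_{n'}$ stochastically dominates $\mu_n$. Therefore
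$$\sum_\theta\mu_{n'}\varphi\le\sum_\theta\mu_n\psi\le\frac2\vartheta\sum_\theta\mu_n\varphi=\frac2\vartheta M(\tau_0).$$
This proves the claim. Lemma 3 now gives $\Psi-J_M=O(H^4\vartheta^{-1}\gamma^{-8}\eta^2)$.

*Step 4: truncation.* Expand each product in (9), and keep only the terms with fewer than $L$ factors $v$. The discarded terms of a product have total absolute value at most $\xi^L\prod(q+|v|/\xi)$.

Using (10) and $\mu_{n(\tau)}\le\sum_{n<H}\mu_n$, we see that $\Psi$ changes by at most $CH^3\xi^L$ for an absolute constant $C$. Let $\Phi$ be the truncated sum plus $CH^3\xi^L$. Then (8) holds.

*Step 5: rank.* The *type* of a retained term consists of:

- the final pair $(\sigma(\tau),z_g(\tau))$;
- the set of pairs $(\sigma_h,e_h)$ at which $v$ was chosen;
- the grid point $t=t_a(\theta)$, if the path has a first anchor $a$.

For a given type, the factors $\mu_n(\theta)$, $f$, the chosen factors $v$, and the factor at the first anchor depend only on $M$ and $\theta$. Every remaining factor has the form $\bar b_e$, $\bar m_{n'}\bar\Delta_e$, or $\Pi_e(t)$, and involves neither $M$ nor $\theta$. The sums over $\theta$ and $\tau$ therefore separate, so each type contributes rank at most one.

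There are at most $H(N+1)<N^2$ memories and $3/(\vartheta\gamma)$ grid points. The number of types is thus at most $3N^{3L}/(\vartheta\gamma)$. The added constant contributes one more term. ∎

We return to Algorithm 1. Fix the past before episode $k$, and let $I_k$ be the mutual information between $Z$ and that episode's strategy and observation.

**Lemma 5.** *The conditional expected regret against $g_Z$ in episode $k$ is at most*
$$\beta+\frac1K+O(R^2\ln K)\Big(\sqrt{I_k}+\frac{H^5I_k}{\vartheta\gamma^8\beta}+H^3\xi^L\Big).$$

*Proof.* Given the past, $G_k$ is independent of the instance. Writing $\hat{\mathbb P}^g=\sum_iw_i\mathbb P^g_{M_i}$, we have
$$I_k=\mathbb E_{G_k}\sum_iw_i\,\mathrm{KL}\big(\mathbb P_{M_i}^{G_k}\,\big\|\,\hat{\mathbb P}^{G_k}\big).$$
Put $X_{ii'}=J_{M_i}(g_{i'})-\hat J(g_{i'})$. Step 2 of the algorithm has probability at least $1/2$, so Pinsker's inequality gives
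$$\mathbb E_{i,i'\sim w}X_{ii'}^2\le I_k. \tag{11}$$
For step 3, the triangle inequality for $\mathsf d$ through $\hat{\mathbb P}$ gives
$$\mathbb E_{i,i_0\sim w,\ i'\sim w'}\ \eta^2(M_i,M_{i_0};g_{i'})\le4(H+1)I_k/\beta. \tag{12}$$

Let $\alpha=w\{D_i\ge s\}$. The conditional regret is at most $\beta+\sum_iw_iD_i$. By the choice of $s$,
$$\sum_iw_iD_i\le\int_0^1w\{D_i\ge t\}\,dt\le\frac1K+s\alpha\ln K.$$
It remains to bound $s\alpha$, which we may assume is positive.

Put $n=\lfloor R\rfloor+2$. Independently draw $i_0\sim w$ and $i_1,\dots,i_n\sim w'$. Apply Lemma 4 with reference $M_{i_0}$, and form the $n\times n$ matrix
$$B_{jj'}=\Phi(M_{i_j},g_{i_{j'}})-\hat J(g_{i_{j'}}).$$
Its rank is less than $n$, and its diagonal entries are at least $s$. A strictly diagonally dominant matrix is nonsingular, so $s\le\sum_{j\ne j'}|B_{jj'}|$.

Take expectations, multiply by $\alpha$, and apply (8). Since $\alpha w'\le w$, inequality (11) gives
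$$\alpha\,\mathbb E_{i,i'\sim w'}|X_{ii'}|\le\big(\mathbb E_{i,i'\sim w}X_{ii'}^2\big)^{1/2}\le\sqrt{I_k}.$$
The same domination, applied to the row label, bounds the term containing $\eta^2$ by means of (12). Hence
$$s\alpha\le O(R^2)\Big(\sqrt{I_k}+\frac{H^5I_k}{\vartheta\gamma^8\beta}+H^3\xi^L\Big).\qquad∎$$

**Theorem 1.** *Under Assumptions 1 and 2, there is an algorithm such that, on every instance and for every integer $L\ge1$,*
$$\mathrm{Reg}_K=O\big(N^{6L+27}\,\vartheta^{-33}\,K^{1/2+5/L}\ln^2(NK)\big). \tag{13}$$
*In particular,*
$$\mathrm{Reg}_K\le(N/\vartheta)^{O(1)}\sqrt K\,\exp\big(O(\sqrt{\ln N\ln K})\big).$$

*Proof.* Fix a prior and run Algorithm 1. The chain rule gives $\sum_k\mathbb EI_k\le\Lambda$, and hence $\sum_k\mathbb E\sqrt{I_k}\le\sqrt{K\Lambda}$.

Choose $\xi=\frac12K^{-1/(2L)}$, so that $\xi^L\le K^{-1/2}$. Summing Lemma 5 and using part 1 of Lemma 1 bounds the expected regret by
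$$O\big(R^2H^5\vartheta^{-1}\gamma^{-8}\Lambda\sqrt K\ln K\big).$$
Substituting $R$, $\Lambda$, and $\gamma^{-1}=O(H^2\vartheta^{-3}K^{1/(2L)})$, and using $H\le N$, gives (13).

Algorithm 1 does not depend on $L$, so the best of these bounds holds for every prior. Part 2 of Lemma 1 yields one algorithm for all instances. For the last assertion, take $L=\lceil\sqrt{\ln K/\ln N}\rceil$. ∎

The exponent $1/2$ cannot be lowered, because the case $H=1$ contains the two-armed bandit, whose minimax regret is of order $\sqrt K$ [17].

**Corollary 1.** *Suppose that the pairs $(\theta_k,r_k)$ are independent draws from an arbitrary unknown distribution satisfying Assumption 2. For $\varepsilon,\delta\in(0,1)$, a strategy with expected suboptimality at most $\varepsilon$ can be learned from $N^{O(1/\delta)}\vartheta^{-O(1)}\varepsilon^{-2-\delta}$ episodes.*

*Proof.* Apply Theorem 1 conditionally on the sequence, and output $G_k$ for a uniformly random $k$. Since $G_k$ is independent of $(\theta_k,r_k)$, the expected suboptimality is at most the bound (13) divided by $K$. Take $L$ to be a sufficiently large constant multiple of $\lceil1/\delta\rceil$. ∎

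## IV. An Example without Silence

One might attribute Theorem 1 to the fact that the hidden parameter is a scalar that enters (1) linearly. We show that this is not enough. Drop Assumption 1, so that the algorithm must always advise and cannot request the baseline behavior. In this section, $\mathbb E$ averages over $\theta$ uniform on $[1/2,1]$.

### A. A Multistage Task

Fix integers $\ell,B\ge2$. The states are a hub, an absorbing failure state, and $B$ lanes. The recommendations are $1,\dots,B$.

The task has $\ell$ stages, each starting at the hub. There, recommendation $u$ leads to lane $u$ if it is followed, and the baseline leads to failure. The hub step thus has survival probability $\theta$.

In stage $i$, the lane lasts $d_i$ steps and then returns to the hub. Each lane step has a survival probability that is affine in $\theta$ and independent of the recommendation. Any affine function from $[0,1]$ to $(0,1)$ can be realized by (1). The only reward is $1/H$ for surviving the final step.

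Set
$$d_1=2^\ell-2,\qquad d_i=2^{\ell-i+1}-1\quad(i\ge2).$$
Then $H=2^{\ell+1}-3$. The number $H_i$ of steps after stage $i$ satisfies
$$H_1=d_1,\qquad H_i=d_i-1\quad(i\ge2). \tag{14}$$

An *ordinary* lane in stage $i$ has survival factors $\pi_{i,s}(\theta)=(\theta+s)/(2s+2)$ for $s<d_i$, and $\pi_{i,d_i}=1/2$. Their product $F_i$ has degree $d_i-1$.

Put $\omega_i=\theta^iF_1\cdots F_{i-1}$. Let $T_i$ be the monic polynomial of degree $d_i$ such that $\mathbb E[\omega_iT_iQ]=0$ for every polynomial $Q$ of smaller degree.

For small $\varepsilon>0$, the polynomial $F_i+\varepsilon T_i$ has real roots near the simple roots $-1,\dots,-(d_i-1)$ of $F_i$. Dividing out the corresponding factors leaves an affine factor tending to $1/2$. Thus $F_i+\varepsilon T_i$ is a product of affine functions $\tilde\pi_{i,s}$ that tend to $\pi_{i,s}$ as $\varepsilon\to0$.

Rescale these functions successively, by constants tending to $1$, so that
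$$\mathbb E[\omega_i\tilde\pi_{i,1}\cdots\tilde\pi_{i,s}]=\mathbb E[\omega_i\pi_{i,1}\cdots\pi_{i,s}],\qquad1\le s\le d_i. \tag{15}$$
The full product is unchanged, because $\mathbb E[\omega_iT_i]=0$. Fix $\varepsilon=\varepsilon(\ell)>0$ so small that all these functions map $[0,1]$ into $(0,1)$. They define a *special* lane.

For $u^*\in\{1,\dots,B\}^\ell$, task $u^*$ has special lane $u_i^*$ in stage $i$, and all its other lanes are ordinary. In the *null task*, every lane is ordinary.

### B. Lower Bound

**Theorem 2.** *For every $\ell\ge2$, there is $c_\ell>0$ with the following property. For all $B\ge2$ and $K\le B^\ell/2$, every algorithm has expected regret at least $c_\ell K$ on some task $u^*$. This holds even though the rewards are known and the adherence levels are independent with a known law on $[1/2,1]$. Consequently, without Assumption 1, no regret bound $CN^CK^{1-\alpha}$ holds for any constants $C,\alpha>0$.*

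*Proof.* A strategy matters only through the vector $u$ of lanes it recommends while it survives. We first show that, for $u\ne u^*$, the probability of surviving any $t$ steps is the same as in the null task.

This probability is the expectation of a product of $t$ survival factors. Suppose that step $t$ belongs to stage $j$. For $i=1,\dots,j-1$, in this order, replace the lane of stage $i$ by an ordinary lane if it is special. Each replacement subtracts
$$\varepsilon\,\mathbb E[\omega_iT_iQ], \tag{16}$$
where $Q$ is the product of the later factors and has degree at most $H_i$.

For $i\ge2$, (16) vanishes by (14). A replacement at $i=1$ occurs only when $u_1=u_1^*$. Some later lane of $u$ is then ordinary, so $\deg Q<H_1=d_1$, and (16) again vanishes. Finally, (15) lets us replace the factors in stage $j$. Hence every $u\ne u^*$ produces exactly the observation law of the null task.

For $u=u^*$ and $t=H$, the same replacements change the expectation only at $i=1$. There, $Q$ has degree $d_1$ and leading coefficient $\varepsilon^{\ell-1}$. The survival probability therefore exceeds that of the null task by
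$$\Gamma=\varepsilon^\ell\,\mathbb E[\omega_1T_1^2]>0,$$
which depends only on $\ell$.

Draw $u^*$ uniformly. The interaction can be coupled with that of the null task until $u^*$ is first played. Thus $u^*$ is played within $K$ episodes with probability at most $K/B^\ell\le1/2$. The expected regret is at least $\Gamma K/(2H)$, which proves the first assertion.

For the last assertion, fix $\ell>3C/\alpha$, take $K=\lfloor B^\ell/2\rfloor$, and let $B\to\infty$. Since $N=HB(B+2)^2$, we have $CN^CK^{-\alpha}\to0$, while $c_\ell$ stays positive. ∎

## V. Concluding Remarks

We showed that near-optimal recommendations can be learned without observing compliance, knowing the baseline law, or assuming that successive HDMs have similar adherence levels. The regret exponent is arbitrarily close to that of a two-armed bandit, and the remaining factor is polynomial for each fixed exponent. The option of silence makes this possible: with it, one withheld recommendation in an occasional episode suffices, and without it, no polynomial guarantee exists.

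Our algorithm is not computationally efficient, and the exponents in (13) have not been optimized. It remains open whether the factor $K^\delta$ can be replaced by logarithms, and whether the same rate holds without a lower bound on adherence.
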